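\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathscr{J}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[Zero-sum games with risk-sensitive average cost]
{A short proof of the saddle point theorem for discrete-time zero-sum games
with risk-sensitive average cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ghosh, Golui, Pal and Pradhan on
zero-sum games with countably many states, possibly unbounded cost and the
risk-sensitive average criterion. A fixed point argument on the whole state
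space solves the Shapley equation. One scalar recursion then identifies the
value, and a maximum principle characterizes the stationary saddle points.
No state leading to all others in one step is needed. We also correct the
statement. It always holds when the cost is evaluated at the actions played.
When the cost is averaged over the mixed actions inside the exponential, as in
the original formulation, it holds exactly when a one-step minimax identity
does, and an example shows that this identity can fail.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns a zero-sum game in discrete time with a countable state
space, compact action sets and a nonnegative, possibly unbounded, running cost.
The payoff is the growth rate of the expected exponential of the accumulated
cost. Under a Lyapunov condition, the main theorem of Ghosh, Golui, Pal and
Pradhan \cite[Theorem 4.1]{GGPP} makes three assertions: the Shapley equation
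has a positive solution, its eigenvalue is the value of the game, and its
mini-max selectors are exactly the stationary saddle points. Our aim is a
simpler proof. All references to \cite{GGPP} are to the arXiv text of January
2022.

One point in the statement needs care. The exponent in the criterion may
contain the cost of the actions actually played, as in \cite{BR}, \cite{CGGZ},
or its mean under the players' mixed actions, as in \cite{GGPP}. The proof in
\cite{GGPP} applies Fan's minimax theorem to the one-step game. This is
legitimate under the first convention but not under the second, and under the
second the theorem as printed is false (Section 5). We therefore treat the two
conventions together. For the first we prove the whole theorem. For the second
we prove it for every game for which it is true.

Risk-sensitive control of Markov chains goes back to Howard and Matheson
\cite{HM}; see \cite{BB} for a survey. Zero-sum games with bounded cost are
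solved in \cite{BG}, \cite{BR}. The proof in \cite{GGPP} follows the treatment
of one controller by Biswas and Pradhan \cite{BP}. It solves Dirichlet
eigenvalue problems on finite sets by a nonlinear Krein--Rutman theorem, bounds
their eigenvalues by martingale arguments, and passes to the limit. It then
represents the eigenfunction through hitting times, and identifies the value
through a second sequence of eigenvalue problems with perturbed costs. Both
papers assume that some state leads to every other state in one step, or a
substitute for this. For one controller, Chen and Wei \cite{CW} removed that
assumption (see \cite[Section 2.2]{BB}). For finitely many states and actions,
a short derivation of the Shapley equation from the Krein--Rutman theorem is
given in \cite[Proposition 3.1]{CGGZ}.

The proof below needs no Dirichlet problems, stopping times, martingale limits
or perturbed costs. Bounded and unbounded costs are covered by a single drift
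inequality, \eqref{drift}, which is used once in each of three short lemmas.
Each lemma has antecedents. Obtaining an eigenvector as a fixed point of a
perturbed and normalized map (Lemma \ref{exist}) is a classical device of
Perron--Frobenius theory, cf.\ \cite{KR}. The drift inequality plays there the
part of the bound on the essential spectral radius in \cite{AGN}, \cite{FRS}.
Normalizing against the Lyapunov function on a finite set, and scaling two
solutions until they touch on that set (Lemma \ref{compare}), are ideas from
\cite{BP}, \cite{GGPP}. Bounding a Lyapunov-weighted mass by iterating a drift
inequality is familiar for linear non-conservative semigroups \cite{BCGM},
\cite{CV}. The main saving here is that one such bound proves the optimality
inequalities of both players, against all history-dependent strategies (Lemma
\ref{verify}). Apart from textbook facts, we quote only the
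Schauder--Tychonoff theorem and the minimax theorem for bilinear payoffs.

Section 2 sets up the game, and Section 3 solves the eigenvalue problem. The
main theorem is stated and proved in Section 4. Section 5 contains the
counterexample, and Section 6 some closing comments.

\section{The game model}

The state space is $S=\{0,1,2,\dots\}$. At state $i$ the two players have
nonempty action sets $U(i)$ and $V(i)$, contained in Borel spaces $U$ and $V$.
The transition probabilities $P(j|i,u,v)$ and the cost $c(i,u,v)\ge0$ are
continuous in $(u,v)\in U(i)\times V(i)$. Player 1 minimizes and player 2
maximizes. We write $\PP(Y)$ for the probability measures on $Y$ with the weak
topology. At state $i$, the letters $\mu$ and $\nu$ always range over
$\PP(U(i))$ and $\PP(V(i))$, and $c(i,\mu,\nu)$, $P(j|i,\mu,\nu)$ denote the
integrals of $c$ and $P$ against $\mu\otimes\nu$.

Let $h_t=(X_0,u_0,v_0,\dots,X_t)$ be the history at time $t$. Admissible
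strategies $\pi^1\in\Pi^1_{ad}$ and $\pi^2\in\Pi^2_{ad}$ prescribe mixed
actions $\mu_t\in\PP(U(X_t))$ and $\nu_t\in\PP(V(X_t))$ as measurable functions
of $h_t$. Given $h_t$, the pair $(u_t,v_t)$ is drawn from $\mu_t\otimes\nu_t$,
and then $X_{t+1}$ is drawn from $P(\cdot|X_t,u_t,v_t)$. The expectation for
$X_0=i$ is $E_i^{\pi^1,\pi^2}$. A strategy is \emph{stationary} if it depends
on $X_t$ alone. Stationary strategies are written $\sigma$ for player 1 and
$\tau$ for player 2.

\medskip\noindent\textbf{Ergodic cost criterion.}
With the positive risk parameter absorbed into $c$, the payoff is
\[
\J^{\pi^1,\pi^2}(i)=\limsup_{n\to\infty}\frac1n
\ln E_i^{\pi^1,\pi^2}\big[e^{C_0+\dots+C_{n-1}}\big].
\]
The stage cost $C_t$ is either the realized cost (R) or the mean cost (M).
Each choice comes with a one-step operator:
\begin{align*}
\text{(R)}\quad C_t&=c(X_t,u_t,v_t),&
Q^{\mu,\nu}f(i)&=\int e^{c(i,u,v)}\sum_j f(j)P(j|i,u,v)\,d(\mu\otimes\nu);\\
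\text{(M)}\quad C_t&=c(X_t,\mu_t,\nu_t),&
Q^{\mu,\nu}f(i)&=e^{c(i,\mu,\nu)}\sum_j f(j)P(j|i,\mu,\nu).
\end{align*}
Statements that name neither convention apply to both. Put
$\bar c(i)=\sup_{u,v}c(i,u,v)$. For $f\ge0$ the definitions give
\begin{gather}
E_i^{\pi^1,\pi^2}\big[e^{C_t}f(X_{t+1})\,\big|\,h_t\big]
=Q^{\mu_t,\nu_t}f(X_t),\label{step}\\
\sum_jf(j)P(j|i,\mu,\nu)\le Q^{\mu,\nu}f(i)
\le e^{\bar c(i)}\sum_jf(j)P(j|i,\mu,\nu).\label{sandwich}
\end{gather}
For a stationary pair, $Q^{\sigma,\tau}f(i)$ means $Q^{\sigma(i),\tau(i)}f(i)$.

The lower and upper values are
\[
\mathscr L(i)=\sup_{\pi^2}\inf_{\pi^1}\J^{\pi^1,\pi^2}(i),\qquad
\mathscr U(i)=\inf_{\pi^1}\sup_{\pi^2}\J^{\pi^1,\pi^2}(i),
\]
taken over all admissible strategies. A pair $(\pi^{*1},\pi^{*2})$ is a
\emph{saddle point} if
$\J^{\pi^{*1},\pi^2}\le\J^{\pi^{*1},\pi^{*2}}\le\J^{\pi^1,\pi^{*2}}$ on $S$ for
all admissible $\pi^1,\pi^2$. A function on $S$ is \emph{norm-like} if all its
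sublevel sets are finite.

\begin{assumption}\label{A1}
Every stationary pair makes $(X_t)$ an irreducible chain. There are a function
$W:S\to[1,\infty)$, a function $\ell:S\to[0,\infty)$, a finite set $K_0$ and a
constant $b_0>0$ with
\[
\sum_jW(j)P(j|i,u,v)\le e^{-\ell(i)}W(i)+b_0I_{K_0}(i)
\quad\text{for all }i,u,v.
\]
Moreover, either
\begin{itemize}
\item[(a)] $\ell$ is a constant $\gamma>\|c\|_\infty$, or
\item[(b)] $\ell$ and $\ell-\bar c$ are norm-like.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
For each $i$, the sets $U(i)$ and $V(i)$ are compact, and
$\sum_jW(j)P(j|i,u,v)$ is continuous in $(u,v)$.
\end{assumption}

These are Assumptions 2.1 and 2.2(i),(iii) of \cite{GGPP}. We omit Assumption
2.2(ii) of that paper, which asks for a state $i_0$ with $P(j|i_0,u,v)>0$ for
all $j\ne i_0$ and all $u,v$.

Let $L^\infty_W$ be the space of functions $f$ on $S$ with $\sup|f|/W<\infty$.
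Let $D=\{f:0\le f\le W\}$, with the topology of pointwise convergence. This is
a compact, convex and metrizable subset of $\mathbb R^S$. The next lemma
collects what we need from the assumptions.

\begin{lemma}\label{basic}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] There are $\beta\in(0,1)$, $b>0$ and a nonempty finite set $K$ with
\begin{equation}\label{drift}
Q^{\mu,\nu}W(i)\le\beta W(i)+bI_K(i)\quad\text{for all }i,\mu,\nu.
\end{equation}
\item[(ii)] For each $i$, the map $(f,\mu,\nu)\mapsto Q^{\mu,\nu}f(i)$ is
continuous on the compact space $D\times\PP(U(i))\times\PP(V(i))$.
\item[(iii)] If $g\ge0$ and $Q^{\sigma,\tau}g\le\lambda g$ for a stationary
pair and a constant $\lambda$, then either $g\equiv0$ or $g>0$ everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In both cases (a) and (b), there is $\beta\in(0,1)$ such that
$e^{\bar c-\ell}\le\beta$ outside a nonempty finite set $K\supset K_0$. Use
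\eqref{sandwich} and take $b=\max_Ke^{\bar c}(W+b_0)$.

(ii) If the sum defining $Q^{\mu,\nu}f(i)$ is restricted to $j\le N$, the
result is continuous in $(f,\mu,\nu)$. The error is at most
$e^{\bar c(i)}\max_{u,v}\sum_{j>N}W(j)P(j|i,u,v)$, which tends to $0$ by
Assumption \ref{A2} and Dini's theorem.

(iii) By \eqref{sandwich}, the chain cannot leave the set $\{g=0\}$. By
irreducibility this set is empty or equal to $S$.
\end{proof}

Assumptions \ref{A1} and \ref{A2} are in force in Sections 3 and 4, and
$\beta,b,K$ are as in \eqref{drift}.

\section{The eigenvalue problem}

We first state the two classical results that we use. In both, $A$ and $B$ are
nonempty compact convex subsets of Hausdorff locally convex spaces.

\begin{thm}[Schauder--Tychonoff \cite{T}]\label{ST}
Every continuous map from $A$ to $A$ has a fixed point.
\end{thm}

\begin{thm}[Minimax theorem, see \cite{Fan}]\label{MM}
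If $F:A\times B\to\mathbb R$ is continuous and affine in each variable, then
$\max_B\min_AF=\min_A\max_BF$.
\end{thm}

For nonnegative $f\in L^\infty_W$ define
\[
Tf(i)=\max_\nu\min_\mu Q^{\mu,\nu}f(i).
\]
By Lemma \ref{basic}(ii), the extrema are attained and $f\mapsto Tf(i)$ is
continuous on $D$.

\begin{lemma}\label{exist}
There are $\lambda\ge1$ and $0<\psi\le W$ with $T\psi=\lambda\psi$. The same is
true with $Q^{\sigma,\tau}$ in place of $T$, for any stationary pair.
\end{lemma}

\begin{proof}
Consider the continuous function
\[
\Lambda(f)=\max\Big\{\beta,\ \max_{i\in K}\frac{Tf(i)}{W(i)}\Big\},
\qquad f\in D.
\]
We have $Tf\le\Lambda(f)W$, on $K$ by definition and off $K$ by \eqref{drift}.
So for $0<\varepsilon\le1$ the map
$f\mapsto\max\{\varepsilon,Tf/\Lambda(f)\}$ sends $D$ continuously into itself.
Theorem \ref{ST} gives $f_\varepsilon\in D$ with
\begin{equation}\label{fix}
f_\varepsilon=\max\{\varepsilon,\ Tf_\varepsilon/\Lambda(f_\varepsilon)\}.
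\end{equation}
By \eqref{sandwich} and \eqref{fix},
$0<\inf_S f_\varepsilon\le Tf_\varepsilon(i)
\le\Lambda(f_\varepsilon)f_\varepsilon(i)$ for every $i$. Taking the infimum
over $i$ shows that $\Lambda(f_\varepsilon)\ge1$.

Let $\varepsilon\to0$ along a sequence for which $f_\varepsilon$ converges to
some $\psi\in D$. Then $\lambda:=\Lambda(\psi)\ge1$, and \eqref{fix} becomes
$T\psi=\lambda\psi$. Since $\Lambda(0)=\beta<1$, we have $\psi\not\equiv0$.
Finally, $T\psi=Q^{\sigma,\tau}\psi$ for a stationary pair attaining the
extrema, so $\psi>0$ by Lemma \ref{basic}(iii). The same argument applies word
for word to any operator $Q^{\sigma,\tau}$.
\end{proof}

The following maximum principle will give both the uniqueness of the eigenpair
and the characterization of saddle points.

\begin{lemma}\label{compare}
Let $Q=Q^{\sigma,\tau}$ for a stationary pair, and let $\lambda\ge1$. Suppose
that $f,g\in L^\infty_W$ are positive, $Qf\ge\lambda f$ and $Qg\le\lambda g$.
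Then $f$ and $g$ are proportional. In particular, both inequalities are
equalities.
\end{lemma}

\begin{proof}
Put $h=f-(\max_Kf/g)\,g$. Then $Qh\ge\lambda h$, and $h\le0$ on $K$ with
equality at some point. Let $s=\sup_Sh^+/W<\infty$. Off $K$, \eqref{drift}
gives
\[
\lambda h\le Qh\le s\,QW\le\beta sW.
\]
Hence $s\le\beta s$, that is, $s=0$. So $-h$ is nonnegative, vanishes somewhere
and satisfies $Q(-h)\le\lambda(-h)$. By Lemma \ref{basic}(iii), $h\equiv0$.
\end{proof}

\section{Existence and characterization of optimal strategies}

We can now state the main theorem. Equations \eqref{lower} and \eqref{upper}
together form the Shapley equation.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a pair
$(\rho^*,\psi^*)\in[0,\infty)\times L^\infty_W$ with $\psi^*>0$, unique up to
scaling of $\psi^*$, such that
\begin{equation}\label{lower}
e^{\rho^*}\psi^*(i)=\max_\nu\min_\mu Q^{\mu,\nu}\psi^*(i),\qquad i\in S.
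\end{equation}
Under \textup{(R)} it also satisfies
\begin{equation}\label{upper}
e^{\rho^*}\psi^*(i)=\min_\mu\max_\nu Q^{\mu,\nu}\psi^*(i),\qquad i\in S.
\end{equation}
The following statements hold under \textup{(R)}, and they hold under
\textup{(M)} whenever \eqref{upper} does.
\begin{itemize}
\item[(i)] $\mathscr L(i)=\mathscr U(i)=\rho^*$ for every $i\in S$.
\item[(ii)] There is a mini-max selector, that is, a stationary pair
$(\sigma,\tau)$ with
\begin{equation}\label{selector}
\max_\nu Q^{\sigma(i),\nu}\psi^*(i)=e^{\rho^*}\psi^*(i)
=\min_\mu Q^{\mu,\tau(i)}\psi^*(i),\qquad i\in S.
\end{equation}
Every such pair is a saddle point: for all $i\in S$, $\pi^1\in\Pi^1_{ad}$ and
$\pi^2\in\Pi^2_{ad}$,
\begin{equation}\label{saddle}
\J^{\sigma,\pi^2}(i)\le\J^{\sigma,\tau}(i)=\rho^*\le\J^{\pi^1,\tau}(i).
\end{equation}
\item[(iii)] Every stationary saddle point is a mini-max selector.
\end{itemize}
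\end{thm}

To pass from the equation to the payoff, we must allow for an eigenfunction
that is neither bounded nor bounded away from zero. Estimate \eqref{key} below
deals with both difficulties.

\begin{lemma}\label{verify}
Let $\lambda\ge1$ and let $\psi\in L^\infty_W$ be positive. Fix admissible
strategies $\pi^1,\pi^2$ and an initial state $i$.
\begin{itemize}
\item[(i)] If $Q^{\mu_t,\nu_t}\psi(X_t)\le\lambda\psi(X_t)$ a.s.\ for all $t$,
then $\J^{\pi^1,\pi^2}(i)\le\ln\lambda$.
\item[(ii)] If $Q^{\mu_t,\nu_t}\psi(X_t)\ge\lambda\psi(X_t)$ a.s.\ for all $t$,
then $\J^{\pi^1,\pi^2}(i)\ge\ln\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Scale $\psi$ so that $\psi\le W$. For $f\ge0$ put
\[
m_n(f)=E_i^{\pi^1,\pi^2}\big[e^{C_0+\dots+C_{n-1}}f(X_n)\big],
\]
so that the payoff is $\limsup\frac1n\ln m_n(1)$. By \eqref{step} and
\eqref{drift},
\[
m_{n+1}(W)\le\beta\,m_n(W)+b\,m_n(I_K).
\]
As $I_K\le W$, all these quantities are finite. Iterating, with
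$M=b/(1-\beta)$, we get
\begin{equation}\label{key}
m_n(W)\le W(i)+M\max_{k\le n}m_k(I_K).
\end{equation}

(i) By \eqref{step}, $m_k(\psi)\le\lambda^k\psi(i)$. Since
$I_K\le\psi/\min_K\psi$ and $\lambda\ge1$, \eqref{key} gives
\[
m_n(1)\le m_n(W)\le\Big(W(i)+\frac{M\psi(i)}{\min_K\psi}\Big)\lambda^n.
\]

(ii) By \eqref{step}, $m_n(\psi)\ge\lambda^n\psi(i)$. Since the costs are
nonnegative, $m_n(1)\ge1$ and $m_n(1)\ge m_k(I_K)$ for $k\le n$. So
\eqref{key} gives
\[
\lambda^n\psi(i)\le m_n(W)\le\big(W(i)+M\big)\,m_n(1).
\]
In each case take logarithms, divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Take $\lambda\ge1$ and $\psi^*$ with $T\psi^*=\lambda\psi^*$ from Lemma
\ref{exist}, and put $\rho^*=\ln\lambda$. This is \eqref{lower}. Under (R),
$Q^{\mu,\nu}\psi^*(i)$ is affine in $\mu$ and in $\nu$, so Theorem \ref{MM}
gives \eqref{upper}.

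\emph{Uniqueness.} Let $T\psi_k=\lambda_k\psi_k$ for $k=1,2$, with
$\psi_k\in L^\infty_W$ positive and $\lambda_1\ge\lambda_2\ge1$. Let $\tau(i)$
attain the outer maximum in $T\psi_1(i)$, and let $\sigma(i)$ minimize
$Q^{\mu,\tau(i)}\psi_2(i)$. Then $Q^{\sigma,\tau}\psi_1\ge\lambda_1\psi_1$ and
$Q^{\sigma,\tau}\psi_2\le T\psi_2\le\lambda_1\psi_2$. By Lemma \ref{compare},
$\psi_1$ and $\psi_2$ are proportional, and so $\lambda_1=\lambda_2$.

From here on, \eqref{upper} is assumed to hold.

\emph{Parts} (i) \emph{and} (ii). Let $\sigma(i)$ attain the outer minimum in
\eqref{upper} and $\tau(i)$ the outer maximum in \eqref{lower}. This pair
satisfies \eqref{selector}. For any pair satisfying \eqref{selector}, Lemma
\ref{verify} gives $\J^{\sigma,\pi^2}\le\rho^*\le\J^{\pi^1,\tau}$ for all
admissible $\pi^1,\pi^2$. This implies \eqref{saddle} and
$\mathscr U\le\rho^*\le\mathscr L$. Since always $\mathscr L\le\mathscr U$,
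part (i) follows.

\emph{Part} (iii). Let $(\sigma,\tau)$ be a stationary saddle point. By (i),
its payoff is $\rho^*$. Let $\tau'(i)$ maximize $Q^{\sigma(i),\nu}\psi^*(i)$
and put $Q=Q^{\sigma,\tau'}$. Then $Q\psi^*\ge\lambda\psi^*$ by \eqref{upper}.
Lemma \ref{exist} provides $\lambda'\ge1$ and $0<\phi\le W$ with
$Q\phi=\lambda'\phi$. By Lemma \ref{verify} and the saddle point property,
\[
\ln\lambda'=\J^{\sigma,\tau'}(i)\le\rho^*.
\]
Thus $Q\phi\le\lambda\phi$, and Lemma \ref{compare} gives
$Q\psi^*=\lambda\psi^*$. This is the first equality in \eqref{selector}.

For the second, let $\sigma'(i)$ minimize $Q^{\mu,\tau(i)}\psi^*(i)$ and put
$Q=Q^{\sigma',\tau}$. Now $Q\psi^*\le\lambda\psi^*$ by \eqref{lower}, while the
eigenpair $(\lambda',\phi)$ of this $Q$ has
$\ln\lambda'=\J^{\sigma',\tau}(i)\ge\rho^*$. Thus $Q\phi\ge\lambda\phi$, and
Lemma \ref{compare} again gives $Q\psi^*=\lambda\psi^*$.
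\end{proof}

\begin{remark}
Theorem 4.1 of \cite{GGPP} asserts, under (M), that some pair in
$[0,\infty)\times L^\infty_W$ with positive eigenfunction satisfies both
\eqref{lower} and \eqref{upper}, and that (i)--(iii) hold. By uniqueness, such
a pair can only be ours. So for a given game that assertion is true if and only
if our pair satisfies \eqref{upper}, and then Theorem \ref{main} proves all of
it. In \cite[Proposition 3.1 and Lemma 3.2]{GGPP} the minimum and the maximum
are exchanged by appeal to \cite{Fan}. Under (M), however, $Q^{\mu,\nu}f(i)$
need not be convex, or even quasi-convex, in the minimizing variable $\mu$.
\end{remark}

\section{Example}

The following game shows that, under (M), the proviso \eqref{upper} cannot be
removed from Theorem \ref{main}.

\begin{example}\label{ex}
At each state $i\ge1$ both players have a single action and the chain jumps to
$0$. The costs there are $c(1)=\ln4$ and $c(i)=0$ for $i\ge2$. At state $0$ let
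$U(0)=V(0)=\{0,1\}$ and $c(0,u,v)=uv$. With
$r(u,v)=\frac13\big(1+(1-u)(1-v)\big)$, let
\[
P(1|0,u,v)=r(u,v),\qquad
P(j|0,u,v)=\big(1-r(u,v)\big)2^{1-j}\quad(j\ge2).
\]
\end{example}

\begin{proposition}
Example \ref{ex} satisfies Assumptions 2.1 and 2.2 of \cite{GGPP} in full.
Under \textup{(M)}, its Shapley equation has no positive solution, and
$\mathscr L(i)<\mathscr U(i)$ for every $i$.
\end{proposition}

\begin{proof}
State $0$ leads to every other state in one step, and every other state leads
to $0$. Take $W(i)=i+1$. Then $\sum_jW(j)P(j|i,u,v)$ equals $1$ for $i\ge1$ and
$4-2r(u,v)$ for $i=0$. So Assumption \ref{A1}(a) holds with
$\gamma=\ln5>\|c\|_\infty$, $K_0=\{0,1,2,3\}$ and $b_0=4$. Continuity and
compactness are trivial.

Identify mixed actions at state $0$ with the probabilities $p,q$ of action $1$.
For $\lambda>0$ define the bounded function $\psi_\lambda$ by
$\psi_\lambda(0)=\lambda$ and $\psi_\lambda(i)=e^{c(i)}$ for $i\ge1$. Then
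$Q\psi_\lambda(i)=\lambda\psi_\lambda(i)$ for $i\ge1$, and these equations
determine $\psi_\lambda$ up to a factor. At state $0$ we have
$\lambda\psi_\lambda(0)=\lambda^2$ and
\[
Q^{p,q}\psi_\lambda(0)=F(p,q):=e^{pq}\big(2+(1-p)(1-q)\big).
\]

Suppose that $(p,q)$ were a saddle point of $F$ on $[0,1]^2$. The function
$\ln F(\cdot,q)$ is strictly concave if $q<1$ and strictly increasing if $q=1$.
So its minimizer $p$ is $0$ or $1$. If $p=0$, then $q$ maximizes $3-q$, so
$q=0$; but $F(1,0)=2<F(0,0)$. If $p=1$, then $q$ maximizes $2e^q$, so $q=1$;
but $F(0,1)=2<F(1,1)$. Hence $F$ has no saddle point, and by compactness
\[
2\le F_-:=\max_q\min_pF<F_+:=\min_p\max_qF.
\]
A positive solution of the Shapley equation with eigenvalue $e^\rho=\lambda$
would be a multiple of $\psi_\lambda$. This forces $F_-=\lambda^2=F_+$, so
there is none.

Given $\pi^1$, let $\pi^2$ play, at each history ending in $0$, a maximizer of
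$F(p,\cdot)$, where $p$ is the mixed action that $\pi^1$ prescribes at that
history. There are only countably many histories, so $\pi^2$ is admissible.
Lemma \ref{verify}(ii), applied to $\psi_\lambda$ with $\lambda^2=F_+$, gives
$\J^{\pi^1,\pi^2}\ge\frac12\ln F_+$. Therefore
$\mathscr U\ge\frac12\ln F_+$. Exchanging the roles of the players and using
Lemma \ref{verify}(i) with $\lambda^2=F_-$ gives
$\mathscr L\le\frac12\ln F_-$.
\end{proof}

\section{Conclusion}

Besides continuity, compactness and irreducibility, the proof rests on one
comparison. The one-step operators shrink $W$ by a factor $\beta<1$ outside a
finite set, whereas they never shrink the constant function $1$. This gap keeps
the eigenfunction from vanishing, yields the maximum principle, and ties the
payoff to the eigenvalue. The one-step minimax identity is a separate
ingredient. It is automatic for realized costs and has to be checked for mean
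costs.

\begin{thebibliography}{99}

\bibitem{AGN} M. AKIAN, S. GAUBERT AND R. NUSSBAUM, \textit{A Collatz--Wielandt
characterization of the spectral radius of order-preserving homogeneous maps on
cones}, arXiv:1112.5968.

\bibitem{BCGM} V. BANSAYE, B. CLOEZ, P. GABRIEL AND A. MARGUET, \textit{A
non-conservative Harris ergodic theorem}, arXiv:1903.03946.

\bibitem{BG} A. BASU AND M. K. GHOSH, \textit{Zero-sum risk-sensitive
stochastic games on a countable state space}, Stochastic Process. Appl., 124
(2014), pp. 961--983.

\bibitem{BR} N. B\"AUERLE AND U. RIEDER, \textit{Zero-sum risk-sensitive
stochastic games}, Stochastic Process. Appl., 127 (2017), pp. 622--642.

\bibitem{BB} A. BISWAS AND V. S. BORKAR, \textit{Ergodic risk-sensitive
control---a survey}, arXiv:2301.00224.

\bibitem{BP} A. BISWAS AND S. PRADHAN, \textit{Ergodic risk-sensitive control
of Markov processes on countable state space revisited}, arXiv:2104.04825.

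\bibitem{CV} N. CHAMPAGNAT AND D. VILLEMONAIS, \textit{Practical criteria for
$R$-positive recurrence of unbounded semigroups}, arXiv:1904.08619.

\bibitem{CGGZ} F. CHEN, X. P. GUO, X. GUO AND J. ZHANG, \textit{Algorithms for
zero-sum stochastic games with the risk-sensitive average criterion},
arXiv:2505.04546.

\bibitem{CW} X. CHEN AND Q. WEI, \textit{Risk-sensitive average optimality for
discrete-time Markov decision processes}, SIAM J. Control Optim., 61 (2023),
pp. 72--104.

\bibitem{Fan} K. FAN, \textit{Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39
(1953), pp. 42--47.

\bibitem{FRS} G. FERR\'E, M. ROUSSET AND G. STOLTZ, \textit{More on the long
time stability of Feynman--Kac semigroups}, arXiv:1807.00390.

\bibitem{GGPP} M. K. GHOSH, S. GOLUI, C. PAL AND S. PRADHAN,
\textit{Discrete-time zero-sum games for Markov chains with risk-sensitive
average cost criterion}, arXiv:2201.03790 (January 2022).

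\bibitem{HM} R. A. HOWARD AND J. E. MATHESON, \textit{Risk-sensitive Markov
decision processes}, Management Sci., 18 (1972), pp. 356--369.

\bibitem{KR} M. G. KREIN AND M. A. RUTMAN, \textit{Linear operators leaving
invariant a cone in a Banach space}, Uspekhi Mat. Nauk, 3 (1948), no. 1,
pp. 3--95.

\bibitem{T} A. TYCHONOFF, \textit{Ein Fixpunktsatz}, Math. Ann., 111 (1935),
pp. 767--776.

\end{thebibliography}

\end{document}
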